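# POOLED CONTEXT COUPLING: OPTIMAL CORRELATED SAMPLING UNDER RANDOM REVEAL BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference training of masked diffusion models scores several candidates on partially revealed inputs. The candidates share a random reveal budget, but each favors its own positions. If two candidates reveal their $n$ positions with probabilities $x$ and $y$, their contexts differ in at least $\|x-y\|_1$ positions on average. We determine how closely this minimum can be approached. *Pooled Context Coupling* realizes every feasible probability vector exactly from one shared seed. It exceeds the minimum by a factor of at most $2\ln n$, for every pair of candidates and every budget law. Under the binomial budgets used in training, no sampler achieves a factor below $\frac12\lfloor\log_2 n\rfloor$. Plackett–Luce orders lose a factor of $n-1$ in the worst case under every coupling, including shared Gumbels. In geometric terms, we give correlated rounding for every permutahedron and show that the recent constant-stretch theorem for hypersimplices fails for permutahedra by exactly a logarithmic order. We also determine the trade-off between bias and stretch, and the worst-case growth in $n$ of the preference discrepancy itself.

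## 1 INTRODUCTION

A masked diffusion model evaluates a completed sequence by hiding some tokens and predicting them from the rest. Preference optimization compares such evaluations across candidates, so the result depends on which tokens each candidate is allowed to see. Anonymous (2027) let every candidate favor its own positions. Their method, C³, shares a random number of reveals within a group and draws Plackett–Luce (PL) reveal orders from common Gumbel noise. They prove that this coupling minimizes Kendall disagreement among the given PL laws. That result takes the laws as given, although their purpose is to give chosen positions more exposure. Two questions follow: *how much disagreement do different exposures force, and which reveal orders attain it?*

For one fixed budget, this is correlated sampling on the hypersimplex, where a constant approximation factor was recently obtained (Anari et al., 2026; Cesari & Colomboni, 2026). Diffusion training draws its budget at random. The sampler must then also decide how each position's exposure is divided among the budgets. This division has to remain stable as the exposures change.

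PL orders divide exposure unstably. When priorities are well separated, they mostly exchange neighboring positions. Moving exposure from the first position to the last then takes a chain of $n-1$ exchanges, each of which alters a context. No coupling can remove this cost, because it is already present in the marginal laws.

We introduce *Pooled Context Coupling*. One shared uniform variable determines how far each candidate pools its sorted positions into blocks, and shared keys order the positions within each block. Changing one exposure affects only the nested blocks that contain that position. The resulting costs sum to a harmonic number. A separate argument shows that every sampler must pay a logarithmic cost.

**Contributions.** **Construction:** We realize every feasible exposure vector in $O(n\log n)$ time, with disagreement at most $2\ln n$ times the $\ell_1$ distance (Theorem 1). **Optimality:** For budgets of full support, this is optimal up to a constant factor (Theorem 2). With uniform progress and mean exposure error $\varepsilon$, the optimal factor is $\Theta(\log\min\{n,1/\varepsilon\})$ (Theorem 3). **Preference comparisons:** PL orders have worst-case factor at least $n-1$. The same separation holds for the actual discrepancy of the logistic preference loss (Proposition 3 and Corollary 1).

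## 2 RELATED WORK

**Coupled preference comparisons.** Sharing noise is an established device in diffusion preference learning (Wallace et al., 2024; Zhu et al., 2026). Anonymous (2027) treat candidate-specific contexts and show that shared Gumbels minimize an upper bound on the preference discrepancy. We use their budget model, score-response condition, and margin decomposition. We optimize the context laws together with their coupling.

**Correlated sampling.** For one element, the optimal dimension-free factor is two (Kleinberg & Tardos, 2002; Bavarian et al., 2020). For $k$ elements, Chen et al. (2017) obtained $O(\log n)$ and Naor et al. (2026) obtained $O(\log k)$. Anari et al. (2026) reduced a constant bound to a spectral conjecture, and Cesari & Colomboni (2026) made a constant bound unconditional. We know of no earlier stretch guarantee for general permutahedra, and no earlier unbounded lower bound for them.

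**Decompositions of permutahedra.** A single point can be decomposed into permutations efficiently (Yasutake et al., 2011; Kletti et al., 2022). Isotonic regression computes projections onto permutahedra (Blondel et al., 2020), and interval pooling describes the extreme monotone functions under majorization (Kleiner et al., 2021). Our sampler combines these ingredients with shared random keys (Broder, 1997). The new issue is stability across inputs. Our lower bound averages derivatives to linearize a Lipschitz map, in the spirit of Lindenstrauss (1964).

## 3 PRELIMINARIES

**Budgets.** Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A group shares a budget $N\in\{0,\dots,n\}$ with law $\nu$. Write $\nu_k=\Pr(N=k)$ and $a_r=\Pr(N\ge r)$. In C³, progress $t$ is random and $N\mid t\sim\mathrm{Binomial}(n,t)$, so $\nu$ has full support. Uniform progress makes $\nu$ uniform.

**Exposures.** A context is a random set $S\subseteq[n]$ of size $N$. Its *exposure* is $x=\mathbb E\mathbf 1_S$. Since $|S\cap J|\le\min(N,|J|)$,

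$$\sum_{\ell\in J}x_\ell\le a_1+\dots+a_{|J|}\quad\text{for all }J\subseteq[n],\qquad\text{with equality for }J=[n].\tag{1}$$

For any nonincreasing $a\in\mathbb R^n$, these conditions describe the *permutahedron* $P(a)$, the convex hull of the permutations of $a$ (Rado, 1952). A fixed budget gives a hypersimplex.

**Samplers and stretch.** A *sampler* uses common randomness, including $N$, to produce a context $S(x)$ for every $x\in P(a)$. It has *bias* $\varepsilon$ if $\|\mathbb E\mathbf 1_{S(x)}-x\|_1\le\varepsilon n$ for all $x$. It is *exact* if $\varepsilon=0$. Its *stretch* is the least $\alpha$ such that

$$\mathbb E|S(x)\triangle S(y)|\le\alpha\|x-y\|_1\qquad\text{for all }x,y\in P(a).$$

For exact samplers, the left side is always at least $\|x-y\|_1$.

**Reveal orders.** An *order sampler* draws a permutation $\sigma$ independently of $N$ and reveals $\{\ell:\sigma(\ell)\le N\}$. Here $\sigma(\ell)$ is the rank of position $\ell$. Put $a_\sigma=(a_{\sigma(\ell)})_{\ell\in[n]}$. Averaging over $N$ gives

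$$\mathbb E[\mathbf 1_S\mid\sigma]=a_\sigma,\qquad \mathbb E\big[|S\triangle S'|\mid\sigma,\sigma'\big]=\|a_\sigma-a_{\sigma'}\|_1.\tag{2}$$

An exact order sampler is therefore an unbiased rounding of $P(a)$ to its vertices. We write $H_n=\sum_{j\le n}1/j$, and $\bar w_I$ for the mean of a vector $w$ over $I$.

## 4 POOLED CONTEXT COUPLING

Section 4.1 constructs the sampler and Section 4.2 states its guarantees. Section 4.3 gives the matching lower bound. Section 4.4 describes when the dependence on $n$ can be removed. Appendix A contains the proofs.

### 4.1 REALIZING EXPOSURES BY POOLING

Sort the input as $x_{(1)}\ge\dots\ge x_{(n)}$ and call the sorted vector $x^\downarrow$. Give the boundary between ranks $r$ and $r+1$ the threshold

$$\tau_r=\min_{0\le l<r<s\le n}\ \frac{\bar x^\downarrow_{(l,r]}-\bar x^\downarrow_{(r,s]}}{\bar a_{(l,r]}-\bar a_{(r,s]}},\tag{3}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$.

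**Algorithm 1** Pooled Context Coupling

**Shared seed:** independent uniforms $U,G_1,\dots,G_n$ on $(0,1)$.

1. Sort the positions by decreasing $x_\ell$.
2. Split this list into blocks at every boundary $r$ with $U<\tau_r$.
3. Keep the blocks in order and sort each block by increasing $G_\ell$.
4. Return the resulting ranks $\sigma(x,a)$.

Equal exposures always share a block, so the tie-breaking in Step 1 is irrelevant. The thresholds need not be computed. The blocks are the level sets of the nonincreasing isotonic regression of $x^\downarrow-Ua$, which pooling adjacent violators finds in linear time (Barlow et al., 1972). The total time is $O(n\log n)$.

For example, take $a=(1,0,0)$ and $x=(0.5,0.3,0.2)$. The thresholds are $0.2$ and $0.4$. The first revealed position is uniform on $\{1\}$, $\{1,2\}$, or $\{1,2,3\}$, with probabilities $0.2$, $0.2$, and $0.6$. Its law is $x$.

### 4.2 AGREEMENT ACROSS CANDIDATES

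**Theorem 1** (Exact exposures with logarithmic stretch). *For every nonincreasing $a\in\mathbb R^n$ and all $x,y\in P(a)$,*

$$\mathbb E\,a_{\sigma(x,a)}=x,\qquad \mathbb E\|a_{\sigma(x,a)}-a_{\sigma(y,a)}\|_1\le2(H_n-1)\|x-y\|_1.\tag{4}$$

*Thus Algorithm 1 is exact and has stretch at most $2\ln n$ for every budget law. More generally, if $b$ is nonincreasing and $y\in P(b)$, then*

$$\mathbb E\|a_{\sigma(x,a)}-b_{\sigma(y,b)}\|_1\le2(H_n-1)\|x-y\|_1+(2H_n-1)\|a-b\|_1.\tag{5}$$

Merging two blocks moves the positions of the first block only later and those of the second only earlier. The expected cost of a merge can therefore be computed exactly. If the block containing a position grows from size $s$ to size $s'$, that merge contributes at most $2(1-s/s')$ to the sensitivity to that position. These contributions sum to at most $2(H_n-1)$.

The sampler also keeps the simultaneous guarantee that Anonymous (2027) prove for shared Gumbels.

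**Proposition 1** (Kendall optimality). *For every pair of inputs, Algorithm 1 minimizes the expected Kendall distance among all couplings of its two order laws.*

### 4.3 THE COST OF A RANDOM BUDGET

For any sampler, define

$$p_{k\ell}(x)=\Pr\big(N=k,\ \ell\in S(x)\big),\qquad \Lambda=\sup_{x\ne y}\frac{\|p(x)-p(y)\|_1}{\|x-y\|_1}.$$

Every coupling with a shared budget satisfies $\mathbb E|S(x)\triangle S(y)|\ge\|p(x)-p(y)\|_1$. Hence the stretch is at least $\Lambda$.

**Theorem 2** (Logarithmic stretch is necessary). *Suppose that $\nu$ gives positive probability to $m$ of the budgets $1,\dots,n-1$. Every exact sampler has*

$$\Lambda\ge\tfrac12\lfloor\log_2(m+1)\rfloor.$$

*For every budget law of full support, the optimal stretch therefore lies between $\frac12\lfloor\log_2n\rfloor$ and $2\ln n$.*

The lower bound allows unlimited computation and contexts that are not nested across budgets. It holds even if a separate coupling is chosen for each pair of candidates. The obstruction is that no rule can divide exposures among budgets with a smaller Lipschitz constant.

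### 4.4 GUARANTEES INDEPENDENT OF LENGTH

**Theorem 3** (Bias and stretch). *For every budget law and $0<\varepsilon<1$, there is an order sampler with bias $\varepsilon$ and stretch at most $2+4\ln(2+4/\varepsilon)$. For uniform $\nu$ and $0<\varepsilon\le2^{-18}$, every sampler with bias $\varepsilon$ has*

$$\Lambda\ge\tfrac14\min\left\{\lfloor\log_2n\rfloor,\ \left\lfloor\tfrac19\log_2(1/\varepsilon)\right\rfloor-1\right\}.$$

*In this range, the optimal stretch is $\Theta(\log\min\{n,1/\varepsilon\})$.*

So the logarithm persists when small errors are permitted. Restricting training to a short schedule also removes the dependence on $n$.

**Proposition 2** (Short schedules). *If $\nu$ is uniform on $T$ of the budgets $1,\dots,n-1$, the optimal stretch of exact samplers is $\Theta(\log(T+1))$, uniformly in $n$.*

The upper bound uses the constant-stretch hypersimplex theorem. Its contexts need not be nested.

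## 5 COMPARISON WITH SHARED GUMBELS

### 5.1 CONTEXT DISAGREEMENT

A PL order with priorities $\eta$ picks each successive position with probability proportional to $e^{\eta_\ell}$ among those remaining.

**Proposition 3** (PL orders have linear stretch). *Let $\nu$ have full support and let $\lambda<n-1$. There are two PL laws, with exposures $x\ne y$, such that every coupling with a shared budget has*

$$\mathbb E|S\triangle S'|\ge\lambda\|x-y\|_1.$$

*For uniform $\nu$ and an integer $1\le w\le n/2$, compare the priorities $\eta_\ell=-\ell/w$ with the deterministic order $1,\dots,n$. The corresponding ratio is at least $n/(15w)$.*

The second example uses evenly spaced priorities, and its loss is proportional to their range. For the same exposures, Algorithm 1 has ratio at most $2\ln n$.

### 5.2 PREFERENCE DISCREPANCY

Let two candidates have exposures $x,y$ and scores $f_1,f_2$. Following Anonymous (2027), assume $|f_2(S)-f_2(S')|\le L|S\triangle S'|$ whenever $|S|=|S'|$. For $\beta>0$ and $\psi(v)=\ln(1+e^{-\beta v})$, define

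$$M=f_1(S(x))-f_2(S(y)),\qquad \Delta=\mathbb E\psi(M)-\psi(\mathbb EM),$$

and let $V=\operatorname{Var}[f_1(S(x))-f_2(S(x))]$.

When $f_1=f_2$, the discrepancy $\Delta$ comes entirely from differing contexts. Let $\Gamma$ be the supremum of $\Delta/\|x-y\|_1$ over $x\neq y$ and all common scores satisfying the response condition.

**Corollary 1** (Optimal growth of the discrepancy). *Algorithm 1 satisfies*

$$\Delta\le\beta^2V/8+2\beta L\ln n\,\|x-y\|_1,$$

*and hence $\Gamma\le2\beta L\ln n$. If $\nu$ has full support, then:*

1. *every exact sampler for which $p$ is continuous has $\Gamma\ge\frac14\lfloor\log_2n\rfloor\ln\cosh(\beta L)$;*
2. *PL orders, under every coupling with a shared budget, have $\Gamma\ge\frac12(n-1)\ln\cosh(\beta L)$.*

For $\beta L\ge1$, the optimal value is thus $\Theta(\beta L\log n)$, whereas PL orders incur $\Omega(\beta Ln)$.

## 6 CONCLUSION

A random reveal budget makes logarithmic stretch unavoidable, and pooling attains that order with one isotonic regression per candidate. The result determines the stretch of every permutahedron with distinct entries up to an asymptotic factor of $4\ln2<2.78$. It also separates the choice of context laws from the choice of coupling, since optimally coupled PL laws can still have linear stretch.

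The sampler preserves exposures and the budget law. It does not preserve the full PL law, so average nonlinear scores and the term $V$ can change. Our guarantees concern expected disagreement at a fixed update, and we have not tested downstream training. The exact leading constant remains open. So does the gap between $\log m$ and $\log n$ for general budget laws of small support.

## A ANALYSIS OF POOLED CONTEXTS

### A.1 EXACT EXPOSURES

Algorithm 1 is defined for every $x\in\mathbb R^n$. Relabel the positions so that $x$ is nonincreasing.

Let $\operatorname{iso}(w)$ be the Euclidean projection of $w$ onto the nonincreasing vectors. It is continuous in $w$. Its entries are the slopes of the least concave majorant of the partial sums of $w$ (Barlow et al., 1972). Thus it averages $w$ between consecutive corners of that majorant. There is a corner at $r$ exactly when $\bar w_{(l,r]}>\bar w_{(r,s]}$ for all $l<r<s$.

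For $w=x-ua$ with $u\ge0$, the corner condition is $u<\tau_r$. Let $\Pi_u$ average over the blocks delimited by these corners. Then

$$\operatorname{iso}(x-ua)=\Pi_u(x-ua).$$

This function of $u$ is continuous and starts at $x$. Its derivative is $-\Pi_ua$ away from the finitely many thresholds. Therefore

$$\operatorname{iso}(x-ua)=x-\int_0^u\Pi_sa\,ds.\tag{6}$$

Given $U=u$, the keys order each block uniformly, so $\mathbb E[a_\sigma\mid U=u]=\Pi_ua$. Equation 6 gives

$$\mathbb E\,a_{\sigma(x,a)}=x-\operatorname{iso}(x-a).\tag{7}$$

If $x\in P(a)$, the partial sums of $x-a$ are nonpositive and end at zero. Their least concave majorant is zero. Hence $\mathbb Ea_\sigma=x$, and every $\tau_r$ is at most one.

### A.2 STABILITY OF THE REVEAL ORDER

*Proof of Theorem 1.* Exactness was proved above. First suppose that $a$ and $b$ are strictly decreasing. By Equation 1, the segment from $(x,a)$ to $(y,b)$ consists of feasible pairs.

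**Reduction to one chain of merges.** Cut the segment into finitely many closed pieces, on each of which one permutation sorts the exposures. On such a piece, every threshold is a minimum of finitely many ratios of affine functions with positive denominators. Two such ratios either coincide or meet at most twice. We can therefore subdivide until one ordering of the boundaries weakly sorts the thresholds throughout each piece.

By the triangle inequality, it suffices to prove Equation 5 for the endpoints $(x,a)$ and $(x',a')$ of one piece. Relabel the positions so that both exposure vectors are nonincreasing.

Start from singleton blocks and delete the boundaries in increasing order of threshold. Deleting $r$ merges a left block $I_r$ with a right block $J_r$. For every $U$, the partitions at both endpoints belong to this chain. Put

$$c_r=\frac{|I_r||J_r|}{|I_r|+|J_r|},\qquad \nabla_rw=\bar w_{I_r}-\bar w_{J_r},\qquad h_r=c_r\,\nabla_ra\left(\frac{\mathbf 1_{I_r}}{|I_r|}-\frac{\mathbf 1_{J_r}}{|J_r|}\right).$$

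The vector $h_r$ is the block average of $a$ before the merge minus its block average afterward.

**The thresholds.** We have

$$\Pi_ua=\bar a_{[n]}\mathbf 1+\sum_r\mathbf 1\{u<\tau_r\}h_r.$$

Take $u\ge\max_r\tau_r$ in Equation 6. Its left side is then $(\bar x_{[n]}-u\bar a_{[n]})\mathbf 1$, so

$$x=\bar x_{[n]}\mathbf 1+\sum_r\tau_rh_r.$$

If merge $s$ precedes merge $r$, then $h_s$ sums to zero on each of $I_r$ and $J_r$. If it follows merge $r$, then $h_s$ is constant on $I_r\cup J_r$. In both cases $\nabla_rh_s=0$. Also $\nabla_rh_r=\nabla_ra$. Consequently $\tau_r\nabla_ra=\nabla_rx$, and likewise $\tau'_r\nabla_ra'=\nabla_rx'$. Subtracting gives

$$(\tau_r-\tau_r')\nabla_ra=\nabla_r(x-x')-\tau_r'\,\nabla_r(a-a').\tag{8}$$

**The cost of a merge.** A merge interleaves two key-sorted lists. No position in $I_r$ moves earlier, and no position in $J_r$ moves later. Each coordinate of $a_\sigma$ therefore changes with a fixed sign. The expected $\ell_1$ change equals the $\ell_1$ norm of the expected change, which is $\|h_r\|_1=2c_r\nabla_ra$.

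The two partitions are separated by exactly those merges for which $U$ lies between $\tau_r$ and $\tau'_r$. Write $\sigma,\sigma'$ for the two outputs. Since $U$ is independent of the keys,

$$\mathbb E\|a_\sigma-a_{\sigma'}\|_1\le2\sum_rc_r\,|\tau_r-\tau_r'|\,\nabla_ra.\tag{9}$$

**Summing the costs.** Let $1=s_0<s_1<\dots<s_j=n$ be the successive sizes of the block containing $\ell$. Define

$$\kappa_\ell=\sum_{i=1}^j\left(1-\frac{s_{i-1}}{s_i}\right)\le\sum_{i=1}^j\ \sum_{s=s_{i-1}+1}^{s_i}\frac1s=H_n-1.$$

For every vector $w$,

$$c_r|\nabla_rw|\le\frac{|J_r|}{|I_r|+|J_r|}\sum_{\ell\in I_r}|w_\ell|+\frac{|I_r|}{|I_r|+|J_r|}\sum_{\ell\in J_r}|w_\ell|.$$

Hence $\sum_rc_r|\nabla_rw|\le\sum_\ell\kappa_\ell|w_\ell|$. Combining Equations 8 and 9 with $0\le\tau_r'\le1$ yields

$$\mathbb E\|a_\sigma-a_{\sigma'}\|_1\le2\sum_\ell\kappa_\ell\big(|x_\ell-x'_\ell|+|a_\ell-a'_\ell|\big).\tag{10}$$

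Adding $\|a_{\sigma'}-a'_{\sigma'}\|_1=\|a-a'\|_1$ proves Equation 5 on the piece. When $a=a'$, the bound $\tau'_r\le1$ is not needed, so Equation 10 also holds for exposures outside $P(a)$.

**Repeated entries.** Fix a strictly decreasing vector $v$ with sum zero. Replace $a,b$ by $a+\zeta v,b+\zeta v$ with $\zeta>0$. This preserves Equation 1.

At a tie in the exposures, the threshold is zero for every $\zeta$. At any other boundary, all numerators in Equation 3 are positive, so the threshold converges to its original value as $\zeta\downarrow0$. Almost surely, the outputs eventually equal those for $\zeta=0$. Bounded convergence proves Equation 5, and $b=a$ gives Equation 4. □

*Proof of Proposition 1.* Fix positions $\ell,\ell'$ and let $E=\{G_\ell<G_{\ell'}\}$. For each input, they lie in different blocks exactly when $U<\tau$, for some $\tau$ depending on the input. The event that $\ell$ precedes $\ell'$ is $E\cup\{U<\tau\}$ if $x_\ell\ge x_{\ell'}$. Otherwise it is $E\cap\{U\ge\tau\}$.

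Any two events of these forms are nested. Their disagreement probability is thus the absolute difference of their probabilities, which is the minimum under any coupling. Summing over position pairs proves the claim. This last step is the nested-event argument of Anonymous (2027). □

### A.3 A LOWER BOUND FOR EVERY SAMPLER

We prove one estimate covering both exact and biased samplers. Let $D\ge1$ and choose cuts

$$0=k_0<k_1<\dots<k_{2^D}=n.$$

Let $B_j=(k_j,k_{j+1}]$ for $0\le j<2^D$. For $1\le j<2^D$, assume that

$$g_j=\frac{|B_{j-1}||B_j|}{|B_{j-1}|+|B_j|}\big(\bar a_{B_{j-1}}-\bar a_{B_j}\big)>0.$$

The *level* $t(j)$ of cut $j$ is the exponent of $2$ in $j$. For $0<\theta<1/2$, set

$$\delta_j=\theta^{t(j)}\,2^{-D}\min_ig_i,\qquad \rho=2\varepsilon n\sum_{j=1}^{2^D-1}\delta_j^{-1},\qquad \gamma=1-3\rho-\frac{4\theta}{1-2\theta}.$$

**Lemma 1.** *Every sampler with bias $\varepsilon$ has $\Lambda\ge D\gamma/2$.*

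*Proof.* We may assume that $\Lambda$ is finite.

**A box of exposures.** Let $\mu_j=\mathbf 1_{B_j}/|B_j|$, and let $a^0$ be the vector obtained by averaging $a$ within each $B_j$. For $s\in Q=\prod_j[0,\delta_j]$, put

$$x(s)=a^0-\sum_js_j(\mu_{j-1}-\mu_j).$$

Both $a^0$ and $a^0-g_j(\mu_{j-1}-\mu_j)$ are block averages of $a$, so they lie in $P(a)$. Since $\sum_js_j/g_j\le1$, their convex combination $x(s)$ lies in $P(a)$ too.

**Mass crossing a cut.** For a *cell* $e=(k,\ell)$, define

$$F_e(s)=\Pr\big(N=k,\ \ell\in S(x(s))\triangle[k]\big).$$

This equals $\nu_k-p_{k\ell}(x(s))$ when $\ell\le k$, and $p_{k\ell}(x(s))$ otherwise. Thus

$$\|F(s)-F(s')\|_1\le\Lambda\|x(s)-x(s')\|_1.$$

Say that $e$ *crosses* cut $j$ if $\ell\le k_j\le k$ or $k<k_j<\ell$. The cuts crossed by a cell form an interval, possibly empty.

Consider $\min(N,k_j)-|S\cap[k_j]|$. If $N\ge k_j$, it counts the unrevealed positions in $[k_j]$. If $N<k_j$, it counts the revealed positions outside $[k_j]$. Its expectation is therefore the total of $F_e$ over the cells crossing $j$. We also have

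$$\mathbb E\min(N,k_j)-\sum_{\ell\le k_j}x(s)_\ell=s_j.$$

The bias assumption gives

$$\left|\sum_{e\text{ crosses }j}F_e(s)-s_j\right|\le\varepsilon n.\tag{11}$$

**Averaged derivatives.** The Lipschitz map $F$ is differentiable almost everywhere. For $s$ uniform on $Q$, let

$$w_j=\mathbb E\,\partial_jF(s)=\delta_j^{-1}\,\mathbb E\big[F(s)|_{s_j=\delta_j}-F(s)|_{s_j=0}\big],\qquad \phi(i)=\sum_{j=1}^iw_j.$$

For $0\le i<i'<2^D$, increasing $s_{i+1},\dots,s_{i'}$ at unit rate moves $x(s)$ in direction $\mu_{i'}-\mu_i$. This direction has norm two, so

$$\|\phi(i')-\phi(i)\|_1\le2\Lambda.\tag{12}$$

Equation 11 and $F\ge0$ imply, for all cuts $j,v$,

$$\left|\sum_{e\text{ crosses }v}(w_j)_e-\mathbf 1\{j=v\}\right|\le\frac{2\varepsilon n}{\delta_j},\qquad \sum_{e\text{ crosses }v}|(w_j)_e|\le\frac{2(\delta_v+\varepsilon n)}{\delta_j}.\tag{13}$$

**The contribution of one level.** Regard a cut $v$ of level $t$ as a node of a binary tree. Its left and right index sets are

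$$A_v^-=\{v-2^t,\dots,v-1\},\qquad A_v^+=\{v,\dots,v+2^t-1\}.$$

Its *interior* cuts are those with $|j-v|<2^t$. Its *boundary* cuts are those of $v\pm2^t$ that lie in $\{1,\dots,2^D-1\}$. Boundary cuts have level at least $t+1$. Let $\|\cdot\|_v$ be the $\ell_1$ norm restricted to cells that cross at least one cut and cross only interior cuts of $v$.

Fix $i\in A_v^-$ and $i'\in A_v^+$. The vector $\phi(i')-\phi(i)$ is a sum of $w_j$ over interior cuts, including $v$. By the first bound in Equation 13, its absolute mass on cells crossing $v$ is at least $1-\rho$.

There are $2^r$ interior cuts of level $t-r$. By the second bound, its absolute mass on cells crossing any one boundary cut is at most

$$2\sum_{r\ge0}2^r\theta^{r+1}+\rho=\frac{2\theta}{1-2\theta}+\rho.$$

So its absolute mass is at least $\gamma$ on the cells that cross $v$ and no boundary cut. These cells are counted by $\|\cdot\|_v$, because crossed cuts form an interval. Neither child of $v$ counts them.

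**Adding the levels.** Let $i,i'$ be independent and uniform on $A_v^-,A_v^+$, and put

$$R_v=\mathbb E\|\phi(i')-\phi(i)\|_v.$$

We claim that $R_v\ge(t+1)\gamma$. For $t=0$, this was just shown.

For any fixed vector $z$ and $i''$ uniform on $A_v^-\cup A_v^+$, the triangle inequality gives

$$\mathbb E\|\phi(i'')-z\|_v\ge R_v/2.\tag{14}$$

For $t\ge1$, the children $v^\pm=v\pm2^{t-1}$ have combined index sets $A_v^\pm$ and count disjoint sets of cells. Condition on $i'$ and apply Equation 14 to $v^-$ with $z=\phi(i')$. Then condition on $i$ and apply it to $v^+$ with $z=\phi(i)$. Adding the three disjoint contributions gives

$$R_v\ge\gamma+\tfrac12R_{v^-}+\tfrac12R_{v^+}\ge(t+1)\gamma.$$

At the root, $t=D-1$. Equation 12 now yields $2\Lambda\ge D\gamma$. □

*Proof of Theorem 2.* The case $m=0$ is trivial. Otherwise take $D=\lfloor\log_2(m+1)\rfloor$ and place the $2^D-1$ cuts at budgets of positive probability. Since $a_k-a_{k+1}=\nu_k$, every $g_j$ is positive. Apply Lemma 1 with $\varepsilon=0$ and let $\theta\downarrow0$. □

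### A.4 APPROXIMATE EXPOSURES

*Proof of Theorem 3.* **Lower bound.** Let $D\ge1$ be the minimum in the statement. Then $2^D\le n$ and $\varepsilon\le512^{-(D+1)}$. Choose blocks of size at least $n/2^{D+1}$. For uniform $\nu$, we have $a_r=(n+1-r)/(n+1)$, so

$$g_j=\frac{|B_{j-1}||B_j|}{2(n+1)}\ge\frac{n}{16\cdot4^D}.$$

Taking $\theta=1/32$ gives $\rho\le32\varepsilon\,512^D\le1/16$. Thus $\gamma\ge1/2$, and Lemma 1 gives $\Lambda\ge D/4$.

**Construction.** Put $K=\lceil4/\varepsilon\rceil$ and $g=\lfloor n/(K(K+1))\rfloor$. Reserve $(K+1)g\le n/K$ fixed positions. Define $\tilde x$ by assigning each grid value $0,1/K,\dots,1$ to $g$ reserved positions. At every other position, set

$$\tilde x_\ell=\lfloor Kx_\ell+W\rfloor/K,$$

where $W$ is an additional shared uniform. Run Algorithm 1 on $\tilde x$. By construction,

$$\|\tilde x-x\|_1\le2n/K,\qquad \mathbb E\|\tilde x-\tilde y\|_1\le\|x-y\|_1.$$

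**Bias.** Along any segment, $\operatorname{iso}$ is continuous and piecewise given by block averaging. It is therefore nonexpansive in $\ell_1$, as is sorting. Since $\operatorname{iso}(x^\downarrow-a)=0$,

$$\|\operatorname{iso}(\tilde x^\downarrow-a)\|_1\le\|\tilde x-x\|_1.$$

By Equation 7, the exposure error is at most $4n/K\le\varepsilon n$.

**Stretch.** Fix $W$ and move from $\tilde x$ to $\tilde y$ one coordinate at a time. While coordinate $\ell$ moves between consecutive grid values, all other positions form tied groups of size at least $g$. Their internal thresholds are zero, so those merges may be placed first in the chain.

The first merge involving $\ell$ then creates a block of size at least $g+1$. Using $1-s/s'\le\ln(s'/s)$ for the later merges gives

$$\kappa_\ell\le1+\ln\frac n{g+1}\le1+2\ln(K+1).$$

Equation 10 with $a=a'$ bounds the expected cost by $(2+4\ln(K+1))\|\tilde x-\tilde y\|_1$. Repeated entries of $a$ are handled by the limit in Appendix A.2. Averaging over $W$ proves the stated stretch. Taking the better of this sampler and Algorithm 1 gives the matching order. □

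### A.5 SHORT SCHEDULES

We use the following theorem of Cesari & Colomboni (2026), which builds on Anari et al. (2026). There is an absolute constant $C_0$ such that, for every $n$ and every deterministic budget $k$, an exact sampler with stretch at most $C_0$ exists.

*Proof of Proposition 2.* Theorem 2 gives the lower bound. For the upper bound, we apply Algorithm 1 to the vector of budgets $\mathbf k=(k_1,\dots,k_T)$.

For $j\in[T]$, define

$$Z_j(x)_\ell=\min\{1,\max\{0,Tx_\ell-j+1\}\},\qquad b_j(x)=\sum_\ell Z_j(x)_\ell.$$

The vectors $Z_j(x)$ decrease coordinatewise in $j$ and sum to $Tx$. Moreover,

$$\|b(x)-b(y)\|_1\le\sum_j\|Z_j(x)-Z_j(y)\|_1=T\|x-y\|_1.$$

Since $x$ is feasible, it is an average of $T$ vectors in $[0,1]^n$ with sums $k_1,\dots,k_T$. Any $j$ of these budgets therefore total at most $\sum_\ell\min(j,Tx_\ell)=b_1(x)+\dots+b_j(x)$, with equality for $j=T$. Hence $\mathbf k\in P(b(x))$.

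Let $\sigma=\sigma(\mathbf k,b(x))$ and $z_t(x)=\mathbb EZ_{\sigma(t)}(x)$. By Theorem 1, the vector $z_t(x)\in[0,1]^n$ has sum $k_t$. The average of these vectors is $x$.

Let $\sigma'=\sigma(\mathbf k,b(y))$. Coordinatewise monotonicity gives $\|Z_i(x)-Z_j(x)\|_1=|b_i(x)-b_j(x)|$. Consequently,

$$\begin{aligned}\sum_t\|z_t(x)-z_t(y)\|_1&\le\mathbb E\|b(x)_\sigma-b(x)_{\sigma'}\|_1+T\|x-y\|_1\\&\le\mathbb E\|b(x)_\sigma-b(y)_{\sigma'}\|_1+2T\|x-y\|_1\\&\le(2H_T+1)\,T\|x-y\|_1,\end{aligned}$$

where the last step is Equation 5. When $N=k_t$, apply the fixed-budget sampler to $z_t(x)$. The resulting sampler is exact and has stretch at most $C_0(2H_T+1)$. □

### A.6 PLACKETT–LUCE ORDERS

*Proof of Proposition 3.* Fix $n$ and $\nu$. Choose priorities with $e^{\eta_{k+1}-\eta_k}=\delta/\nu_k$ for $1\le k<n$, and let $\delta\downarrow0$. Picking a position whose index exceeds the smallest remaining index by $j$ costs a factor of order $\delta^j$. The adjacent transposition $(k,k+1)$ therefore has probability $\delta/\nu_k+O(\delta^2)$. All other nonidentity orders have total probability $O(\delta^2)$.

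With $e_k$ the coordinate vectors, it follows that

$$p_k=\nu_k\mathbf 1_{[k]}+\delta(e_{k+1}-e_k)+O(\delta^2)\qquad(1\le k<n).$$

Summing over all budgets gives $x=a+\delta(e_n-e_1)+O(\delta^2)$. Compare the laws with parameters $\delta$ and $2\delta$. Their arrays $p$ are at distance $2(n-1)\delta+O(\delta^2)$, while their exposures are at distance $2\delta+O(\delta^2)$. This proves the first claim.

For the second claim, positions at distance $d$ are inverted with probability $q_d=1/(1+e^{d/w})$. Total rank displacement is at least the number of inversions (Diaconis & Graham, 1977). Hence

$$\mathbb E\sum_\ell|\sigma(\ell)-\ell|\ge\sum_{d\le w}(n-d)q_d\ge\frac{nw}{2(1+e)}.$$

On the other hand, $\mathbb E\sigma(\ell)-\ell=\sum_{d=1}^{n-\ell}q_d-\sum_{d=1}^{\ell-1}q_d$. The term $q_d$ cancels for all but at most $2d$ positions, so

$$\sum_\ell|\mathbb E\sigma(\ell)-\ell|\le2\sum_{d\ge1}de^{-d/w}=\frac{1}{2\sinh^2(1/(2w))}\le2w^2.$$

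By Equation 2, dividing these two sums by $n+1$ gives the context disagreement and the exposure distance. Their ratio is at least $n/(4(1+e)w)\ge n/(15w)$. □

### A.7 THE LOGISTIC PREFERENCE LOSS

*Proof of Corollary 1.* **Upper bound.** Let $M_0=f_1(S(x))-f_2(S(x))$. Since $0\le\psi''\le\beta^2/4$,

$$\mathbb E\psi(M_0)-\psi(\mathbb EM_0)\le\beta^2V/8.$$

Since $-\beta\le\psi'\le0$,

$$\mathbb E[\psi(M)-\psi(M_0)]\le\beta\,\mathbb E(M_0-M)_+,\qquad \psi(\mathbb EM_0)-\psi(\mathbb EM)\le\beta\,\mathbb E(M-M_0)_+.$$

Adding these inequalities gives $\Delta\le\beta^2V/8+\beta\,\mathbb E|M-M_0|$. The response condition and Theorem 1 complete the bound.

**Lower bounds.** Fix $x\ne y$ and put $d=\|p(x)-p(y)\|_1$. Let $\chi_{k\ell}\in\{-1,1\}$ be a sign of $p_{k\ell}(x)-p_{k\ell}(y)$. Give both candidates the score

$$f(S)=L\sum_{\ell\in S}\chi_{|S|,\ell}.$$

It satisfies the response condition, and $\mathbb EM=Ld$. The two contexts have equal size, so $M\in2L\mathbb Z$. Convexity then gives

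$$\ln\cosh(\beta M/2)\ge\frac{|M|}{2L}\ln\cosh(\beta L).$$

Now use $\psi(v)=\ln2-\beta v/2+\ln\cosh(\beta v/2)$ and $\ln\cosh v\le v^2/2$. Under every coupling with a shared budget,

$$\Delta\ge\frac d2\ln\cosh(\beta L)-\frac{\beta^2L^2d^2}{8}.\tag{15}$$

For any $\lambda<\frac12\lfloor\log_2n\rfloor$, Theorem 2 supplies a pair with $d\ge\lambda\|x-y\|_1$. At least one half of the segment between them satisfies the same inequality. Repeated bisection gives such pairs with $\|x-y\|_1\to0$. Continuity of $p$ on the compact set $P(a)$ then gives $d\to0$. Equation 15 implies $\Gamma\ge\frac\lambda2\ln\cosh(\beta L)$, which proves the first lower bound.

The PL pairs in Appendix A.6 have $d\to0$ and $d/\|x-y\|_1\to n-1$. Equation 15 proves the second. □
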